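# The Price of Hidden Confounding in Conformal Counterfactual Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval for a counterfactual outcome supports a decision only if it is both valid and short. Under hidden confounding, a small randomized trial can restore validity, and one hopes that a large observational study will make the interval short. We ask how short it can be when the confounding is unrestricted and the trial is too small to fit a model. For linear outcome models, with only overlap assumed about treatment assignment, we determine the asymptotic minimax width, including its constant.

For additive noise we give a formula that covers every noise law. With Gaussian noise, balanced treatment and 90% coverage, the worst confounding widens the oracle interval by about 20%. If one knows only that some linear band covers the outcome with high probability, the price is a factor of exactly 2 up to a sharp overlap threshold, and it is infinite beyond that threshold. For individual treatment effects the factor is 3/2, so the Bonferroni construction is suboptimal. Our procedures have finite-sample coverage under every distribution. They estimate no density ratio, and the trial size they need does not depend on the dimension.

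## 1 Introduction

Choosing a treatment for an individual requires knowing the plausible range of each potential outcome. Lei and Candès [2] obtained such ranges by conformal prediction under ignorability. Later work allows hidden confounding of bounded strength [3, 4].

Chen, Guo, Ton and Liu [1] replace that bound with a small interventional sample. Their method, wTCP-DR, fits a regression to observational data and reweights its residuals by an estimated density ratio. They compare it with the naive interval that uses the trial alone. The comparison is made in a Gaussian model, and favors their method when the observational and interventional regressions are close.

This leaves open how much width hidden confounding must cost relative to the *oracle* interval, when nothing says that the two regressions are close. One might expect the cost to be unbounded. For the average treatment effect, valid confidence intervals can improve on the trial by at most a constant factor unless the bias is known to be small [6].

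Prediction behaves differently. The treated are a subpopulation, so their outcomes cannot mostly lie outside an interval that holds nearly everyone. The difficulty lies in using this fact. The observational regression can be arbitrarily irregular even when the interventional one is linear, so it cannot be estimated. We show that it need not be.

Table 1 summarizes the results. The target coverage is $1-\alpha$, the propensity score is at least $\eta$, and radius means half-width.

| What is known | Oracle radius | Minimax radius |
|---|---|---|
| Additive noise with any law $N$ | $r_\alpha(N)$ | Eq. (4), for all but countably many $\alpha$ |
| Gaussian noise, $\alpha=0.1$, $\eta=1/2$ | $1.645\sigma$ | $1.979\sigma$ |
| A band misses with probability $\le\beta<\alpha$ at each $x$ | $\rho$ | $2\rho$ if $\beta<\eta/2$, otherwise $\infty$ |
| A band misses with probability $\le\beta<\alpha$ overall | $\rho$ | $2\rho$ if $\beta<\eta\alpha$, and $\infty$ if $\beta>\eta\alpha$ |
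| Treatment effect, with a band in each arm and small $\beta$ | $2\rho$ | $3\rho$ |

*Table 1: The price of hidden confounding.*

Section 2 sets up the problem. Section 3 gives the main algorithm and theorem, Section 4 removes the conditional outcome model, and Section 5 treats individual treatment effects (ITEs). Section 6 gives numerical values, Section 7 reviews related work, and Section 8 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setting

A unit is $(X,T,Y(0),Y(1))\sim P$, with features $X\in\mathbb R^d$ and binary treatment $T$. The observational study consists of $n$ copies of $(X,T,Y(T))$. The trial consists of $m$ copies of $(X,Y(t))$ for each arm $t$. All units, including the test unit, are independent.

Until Section 5 we fix $t$ and write $Y=Y(t)$, $S=\mathbf 1\{T=t\}$ and $e(x)=\mathbb P(S=1\mid X=x)$. Our only assumption on treatment assignment is overlap, $e(X)\ge\eta$. Thus $S$ may depend on $Y$ in any way. As in Manski's bounds [7], the observable measure $\nu_x=\mathbb P(S=1,Y\in\cdot\mid X=x)$ satisfies

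$$\nu_x\le \mathbb P(Y\in\cdot\mid X=x),\qquad \nu_x(\mathbb R)\ge\eta. \tag{1}$$

A procedure returns a possibly randomized interval $C(X)$. It is *valid* if $\mathbb P(Y\in C(X))\ge1-\alpha$ for every $P$. We study a small trial and a large observational study:

$$m\to\infty,\qquad m/d\to0,\qquad (d\log n)/n\to0. \tag{2}$$

A radius $R$ is *attainable* over a model $\mathcal P$ if some sequence of valid procedures satisfies
$$\sup_{P\in\mathcal P}\mathbb P(|C(X)|>2R)\to0.$$
The *minimax radius* $R^*$ is the infimum of the attainable radii, with $\inf\emptyset=\infty$. The model is therefore used only to judge width, and coverage must hold even when it is false.

### 2.2 Background: Split Conformal Prediction

Let $g$ be a center learned from observational data. If $g$ is randomized, it uses fresh randomness at each evaluation. Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest trial score $|Y_i-g(X_i)|$, or $\infty$ if this rank exceeds $m$. By exchangeability, $g(X)\pm\hat q$ is valid [8].

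**Lemma 1.** *Suppose $\mathbb P(|Y-g(X)|>R\mid\text{training data})\le a+Z$, where $a<\alpha$ and $Z\ge0$. If $m\ge4/(\alpha-a)$, then*
$$\mathbb P(\hat q>R)\le \frac{4\,\mathbb EZ}{\alpha-a}+\exp\{-m(\alpha-a)^2/2\}.$$

### 2.3 Background: Learning by Betting

Take three disjoint observational folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $k=\lfloor n/3\rfloor$. Set
$$\lambda=\sqrt{10d\log n/k},\qquad \Lambda=n^{-2}\mathbb Z\cap[-n,n].$$
We assume $\lambda\le1/2$, which eventually holds under (2). Then $d\le n$ and $d/k+2/n\le\lambda$.

**Candidates.** Choose a set $J$ of units in $\mathcal D_1$ with $S=1$ and linearly independent features, and choose offsets $v\in\Lambda^J$. These define a partial linear function
$$f\Big(\sum_{j\in J}a_jX_j\Big)=\sum_{j\in J}a_j(Y_j+v_j),\qquad a\in[-1,1]^J.$$
We call $f$ *active* on its domain. Let $\mathcal F$ be the set of all such candidates, so that $|\mathcal F|\le(1+k|\Lambda|)^d\le n^{4d}$. For a linear function $f^*$, write $\varepsilon=Y-f^*(X)$.

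**Lemma 2.** *For every linear $f^*$ and $0\le c\le n$, there is a random $\tilde f\in\mathcal F$ with domain $\Pi$, independent of all data outside $\mathcal D_1$, such that $|\tilde f-f^*|\le1/n$ on $\Pi$ and, for a fresh unit,*
$$\mathbb P(S=1,\ |\varepsilon|\le c,\ X\notin\Pi)\le d/k.$$

**Bettors.** Our learners pass once through $\mathcal D_2$ with at most $n^{4d+5}$ bettors, each starting with wealth 1. In round $i$, the current wealths determine a center $g_i$. Bettor $j$ then receives a payoff $u_{ij}\in[-1,1]$, and its wealth $w_{ij}$ is multiplied by $1+\lambda u_{ij}$, as in [9].

The final center $g$ draws $i$ uniformly at each query $x$ and returns $g_i(x)$. Let $\bar u_{ij}$ be the conditional mean of $u_{ij}$ given the past. Then $k^{-1}\sum_i\bar u_{ij}$ is bettor $j$'s expected payoff against $g$ on a fresh unit, given the training data.

**Lemma 3.** *If $\sum_jw_{ij}\bar u_{ij}\le0$ in every round, then with probability at least $1-2/n$, every bettor satisfies $k^{-1}\sum_i\bar u_{ij}\le4\lambda$.*

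## 3 Conformal Prediction of Counterfactuals: SCP-OM

**The Naive Methods.** Neither sample alone attains a finite radius in the models below. A trial with $m\ll d$ can miss almost every direction of the feature space. An observational study cannot detect that the unobserved outcomes have been moved far away.

**Split Conformal Prediction with an Observational Market (SCP-OM).** By (1), the observational median lies between any two functions that each cut off less than $\eta/2$ of the interventional law. We learn a center with this same property, without learning the median.

Let $\mathcal H=\{f+v:f\in\mathcal F,\ v\in\Lambda\}$. Each $h\in\mathcal H$ has two bettors. Its *ceiling* bets that a center above $h$ is too high, and its *floor* bets that a center below $h$ is too low. The center is set where the bets balance.

> **Algorithm 1: SCP-OM.** Perform steps 1–4 for each unit of $\mathcal D_2$, using only those $h$ that are active at its features $x$. If there are none, the center is 0 and nobody bets.
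>
> 1. Let $z=g_i(x)$ be the smallest of the values $h(x)$ at which the wealth of ceilings with $h(x)\le z$ is at least the wealth of floors with $h(x)>z$.
> 2. Give stake $s=1$ to ceilings with $h(x)<z$ and to floors with $h(x)>z$. Call their total wealths $A$ and $B$.
> 3. If $A\le B$, give the ceilings with $h(x)=z$ the common stake that equalizes $\sum ws$ on the two sides, and let *low* mean $Y\le z$. If $A>B$, do this with the floors having $h(x)=z$, and let *low* mean $Y<z$. All other stakes are 0.
> 4. Put $\xi=S(2\cdot\mathbf 1\{\text{low}\}-1)$. Pay $s\xi$ to ceilings and $-s\xi$ to floors, and update the wealths.
>
> Calibrate the final center $g$ on the trial and return $g(X)\pm\hat q$.

**Proposition 1.** *Let $f^*$ be linear, $0\le c\le n-1$ and $\gamma>0$. Suppose that $\mathbb P(\varepsilon>c\mid X)$ and $\mathbb P(\varepsilon<-c\mid X)$ are both at most $(e(X)-\gamma)/2$. Then*
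$$\mathbb P\big(|g(X)-f^*(X)|>c+3/n\big)\le9\lambda/\gamma. \tag{3}$$

### 3.1 The Minimax Radius

Fix $0<\alpha<1/4$, $0<\eta\le1/2$, $0\le\beta<\alpha$ and $\rho>0$. Each model consists of all $P$ with overlap $\eta$ for which some linear $f^*$ satisfies the stated condition.

- **A1 (Additive noise).** The noise $\varepsilon$ is independent of $X$ and has a given law $N$.
- **A2 (Conditional band).** $\mathbb P(|\varepsilon|>\rho\mid X)\le\beta$.
- **A3 (Marginal band).** $\mathbb P(|\varepsilon|>\rho)\le\beta$.

All three conditions concern the interventional law only. None bounds the coefficients of $f^*$, restricts the feature law, or requires a moment. A2 lets the noise vary freely with $x$. A3, treated in Section 4, says only that some linear band of radius $\rho$ is a good prediction interval.

Let $N_c$ be $N$ translated by $c$. Let $r_\alpha(Q)$ be the smallest radius of a closed interval with $Q$-mass at least $1-\alpha$. Call a finitely supported probability measure $\pi$ on $\mathbb R$ *confoundable* if some measure $\nu$ of mass $\eta$ satisfies $\nu\le N_c$ for every $c\in\operatorname{supp}\pi$. Define

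$$R_N(\alpha)=\sup\{r_\alpha(N*\pi):\ \pi\text{ confoundable}\}. \tag{4}$$

**Theorem 1.** *In regime (2), the following hold.*

*(a) Under A1, for every law $N$,*
$$R_N(\alpha)\le R^*\le\lim_{a\uparrow\alpha}R_N(a)<\infty.$$
*In particular, $R^*=R_N(\alpha)$ for all but countably many $\alpha$.*

*(b) Under A1, suppose $N$ has an even density that is nonincreasing on $[0,\infty)$, and write $\bar F(u)=N((u,\infty))$. Then $R^*=q$, where*
$$\bar F(b)=\eta/2,\qquad \bar F(q-b)+\bar F(q+b)=\alpha. \tag{5}$$

*(c) Under A2, $R^*=2\rho$ if $\beta<\eta/2$, and $R^*=\infty$ otherwise.*

*In (b) and (c), SCP-OM attains every radius above $R^*$ without knowing $N$, $\eta$, $\rho$ or $\beta$.*

The proof is in Appendix A. We note three consequences.

1. The only ambiguity that matters is the one present at a single feature value, between translates that share a common part of mass $\eta$. The irregularity of the observational law across feature values costs nothing in the limit.
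2. The required trial size is free of $d$. In (c), if $\beta<\eta/2$, $\rho\le n-1$ and $m\ge4/(\alpha-\beta)$, the proof gives
$$\mathbb P(\hat q>2\rho+3/n)\le\frac{36\lambda}{(\eta-2\beta)(\alpha-\beta)}+\exp\{-m(\alpha-\beta)^2/2\}.$$
3. The lower bounds hold even if the observational law is known and coverage is required only within the model. Improving on them takes a trial of size at least of order $d$.

### 3.2 Case Study: Additive Gaussian Noise Model

The case study of [1], as stated, takes both conditional outcome laws to be Gaussian with a common variance. Under (1) this leaves no room for confounding: if the means differ, the ratio of the two densities has infimum zero. (Its authors remark that the common variance can be relaxed.) Theorem 1(b) keeps the Gaussian interventional law and allows every observational law compatible with it.

The choice of learner matters even here. Let $Y\sim\mathcal N(0,1)$ and $S=\mathbf 1\{Y>0\}$. Independently, let $X=\alpha^{-1/2}$ with probability $2\alpha$ and $X=1$ otherwise. Observational least squares has population slope
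$$\sqrt{2/\pi}\;\mathbb EX/\mathbb EX^2>1/4.$$
A band of radius at most $\alpha^{-1/2}/4$ around this fit misses more than half of the outcomes at the rare feature value, so it undercovers. The radius in (5) is only $O(\sqrt{\log(1/\alpha)})$.

## 4 Model-Free Algorithm: SCP-OL

Under A3 the band may fail completely at some feature values, so Proposition 1 does not apply. We replace the market by an *observational lottery*, which takes $\rho$ and $\eta$ as inputs.

Put $\rho'=\rho+1/n$. Let $W_f(x)=[f(x)-\rho',f(x)+\rho']$ where $f$ is active, and let $W_f(x)=\emptyset$ elsewhere. Each $f\in\mathcal F$ is a bettor, whose payoff against the center $z$ is
$$u_f=\eta\Big[S\,\mathbf 1\{|Y-z|>2\rho'\}+(1-S)\,\mathbf 1\{z\notin W_f(X)\}\Big]-S\,\mathbf 1\{Y\notin W_f(X)\}. \tag{6}$$
This payoff is observable and lies in $[-1,1]$.

> **Algorithm 2: SCP-OL.** In each round, given $x$, draw $z=g_i(x)$ from a distribution under which $\sum_fw_f\mathbb Eu_f\le0$ for every law of $(S,Y)$ with $\mathbb P(S=1)\ge\eta$. Update the wealths using (6). Calibrate the final center on the trial.

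Appendix B shows that such a distribution exists and solves a finite linear program.

**Theorem 2.** *Under A3 with $\rho\le n$, the center of SCP-OL satisfies*
$$\mathbb P\big(|Y-g(X)|>2\rho+2/n\mid\text{training data}\big)\le\beta/\eta+Z,$$
*where $Z\ge0$ and $\mathbb EZ\le5\lambda/\eta$. In regime (2), $R^*=2\rho$ if $\beta<\eta\alpha$, and $R^*=\infty$ if $\beta>\eta\alpha$.*

Confounding thus costs a factor 2 in width and a factor $1/\eta$ in miscoverage. Both are achieved at once, and neither can be reduced by relaxing the other while $\alpha<1/4$.

## 5 Conformal Inference of Individual Treatment Effect

Now the target is $Y(1)-Y(0)$. Suppose that overlap and A2 hold in both arms. Subtracting the two oracle bands gives radius $2\rho$. Subtracting two minimax counterfactual intervals, which is the Bonferroni construction used in [1, 2], gives $4\rho$.

This pays for confounding twice. For every individual, one of the two potential outcomes is the one that the observational study would record, and its residual can be calibrated there.

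> **Algorithm 3: ITE interval.** Choose $\tau$ with $\beta<\tau<\min(\alpha/6,\eta/2)$.
>
> 1. For each arm $t$, run the market of Algorithm 1 with the constant $-\infty$ added to $\mathcal H$ and with $\xi=S\,\mathbf 1\{\text{low}\}-\tau$. Call its center $g_t^-$. Repeat with negated outcomes, and negate the result to obtain $g_t^+$.
> 2. Put $z_t=(g_t^-+g_t^+)/2$, or 0 if either is infinite.
> 3. Calibrate $|Y(T)-z_T(X)|$ on $\mathcal D_3$ at level $2\alpha/3$, obtaining $\hat q_{\rm obs}$. Calibrate $|Y(t)-z_t(X)|$ on trial arm $t$ at level $\alpha/6$, obtaining $\hat q_t$.
> 4. Return $z_1(X)-z_0(X)\pm\big(\hat q_{\rm obs}+\max(\hat q_0,\hat q_1)\big)$.

**Theorem 3.** *Algorithm 3 is valid for the ITE under every $P$. If $\alpha<1/8$ and $\beta<\min(\alpha/6,\eta/2)$, the minimax ITE radius in regime (2) is $3\rho$, and Algorithm 3 attains every larger radius.*

The proof is in Appendix C.

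## 6 Numerical Illustration

Table 2 evaluates (5) at 90% coverage. No simulation is involved.

| Noise | $\eta=0.5$ | $\eta=0.25$ | $\eta=0.1$ |
|---|---|---|---|
| Gaussian | 1.20 | 1.48 | 1.78 |
| Uniform | 1.44 | 1.72 | 1.89 |
| Cauchy | 1.02 | 1.13 | 1.61 |

*Table 2: Minimax width divided by oracle width.*

## 7 Related Work

The closest work is [1], whose setting we adopt. Qchohi et al. [5] also combine confounded and randomized data. They guarantee coverage up to a chosen tolerance under arbitrary confounding, and demonstrate shorter sets experimentally. Other fusion methods assume a simple bias function [14] or target average and conditional average effects [6, 15]. We know of no earlier comparison with the oracle width, or minimax result for that width, under unrestricted confounding.

Inequality (1) and its consequences for population quantiles are classical [7]. Recent work on realisable contamination [16–18] also exploits domination, to estimate parameters and build confidence intervals from data missing not at random. Its models mix in an ignorable component, which we do not assume. Zhang and Richardson [20] study ITE intervals given the two marginal laws. Tian and Pearl [21] showed that observational data can sharpen experimental bounds on joint counterfactual probabilities.

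Our learners build on existing ideas. Appel and Kosoy [11] learn set-valued models through a wealth-conserving market with an auxiliary bettor, and Step three of Appendix A is a variant of their estimator. Algorithm 1 is also related to probabilistic bisection [12]. Algorithm 2 follows the approachability method [13], which has been used for prediction intervals in [19]. Lemma 2 combines barycentric spanners [10] with a standard leave-one-out argument.

## 8 Conclusion

With enough overlap, unrestricted hidden confounding costs an explicit constant factor in the width of counterfactual and ITE intervals, and the trial is needed only for calibration.

The constants are worst-case over feature laws, so particular designs may allow shorter intervals. We do not settle the boundary $\beta=\eta\alpha$, the jump points of $R_N$, or the regime $m\asymp d$. Our algorithms take time exponential in $d$, and we do not know whether the same radii are attainable in polynomial time.

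## Appendix A: Proof of Theorem 1

There are four steps. The first proves Proposition 1, the next two give the upper bounds, and the last gives the lower bounds. Lemmas 4–6 are in Appendix D.

### Step one: Proposition 1

The balancing stake in Algorithm 1 lies in $[0,1]$. If $A\le B$, the definition of $z$ shows that the tied ceilings have wealth at least $B-A$. If $A>B$, there is a value $h(x)$ immediately preceding $z$. The defining inequality fails at that value, so the tied floors have wealth greater than $A-B$. Hence $\sum_jw_{ij}u_{ij}=0$, and Lemma 3 applies.

The tie rule also gives two implications:

- If the ceiling of $h$ has positive stake, then $Y\le h(x)$ implies low.
- If the floor of $h$ has positive stake, then low implies $Y<h(x)$.

Take $\tilde f$ and $\Pi$ from Lemma 2. The hypothesis gives $\mathbb P(S=1,|\varepsilon|\le c\mid X)\ge\gamma$, so $\mathbb P(X\notin\Pi)\le d/(\gamma k)$. Choose $v\in\Lambda\cap[c+1/n,c+2/n]$ and put $h^\pm=\tilde f\pm v$. On $\Pi$,
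$$c\le h^+-f^*\le c+3/n,\qquad c\le f^*-h^-\le c+3/n.$$

Whenever the ceiling of $h^+$ has positive stake,
$$\mathbb E[\xi\mid X,\text{past}]\ge e(X)-2\,\mathbb P(\varepsilon>c\mid X)\ge\gamma.$$
Its stake is 1 when $X\in\Pi$ and $g_i(X)>h^+(X)$. On the event of Lemma 3, therefore,
$$\mathbb P(X\in\Pi,\ g(X)>h^+(X)\mid\text{training data},\tilde f)\le4\lambda/\gamma.$$
The floor of $h^-$ gives the same bound for $g(X)<h^-(X)$. The probability in (3) is thus at most $8\lambda/\gamma+d/(\gamma k)+2/n\le9\lambda/\gamma$. ∎

### Step two: upper bounds in (b) and (c)

For (c), apply Proposition 1 with $c=\rho$ and $\gamma=\eta-2\beta$. Lemma 1 then applies with $R=2\rho+3/n$, $a=\beta$ and $\mathbb EZ\le9\lambda/\gamma$.

For (b), let $p$ be the density and put
$$H(R,s)=\bar F(R-s)+\bar F(R+s).$$
This is the miscoverage at radius $R$ when the center is off by $s$. It is continuous, and it is nondecreasing in $s\ge0$ because $p(R-s)\ge p(R+s)$.

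On $[0,\infty)$, the function $\bar F$ decreases strictly while it is positive. Since $H(b,b)\ge1/2$, equation (5) defines a unique $b$ and a unique $q>b$.

Given $R>q$, choose $b<c<c'$ with $H(R,c')<\alpha$. Proposition 1 applies with $\gamma=\eta-2\bar F(c)>0$. Hence $\mathbb P(|g(X)-f^*(X)|>c')\to0$, uniformly over the model. Lemma 1 with $a=H(R,c')$ shows that $R$ is attainable. ∎

### Step three: upper bound in (a)

Let $\mathcal M$ be the set of measures on $\mathbb R$ of mass $\eta$, and let $\mathcal L$ be the set of 1-Lipschitz functions $\mathbb R\to[0,1]$. Write $\nu\phi=\int\phi\,d\nu$ and
$$\Delta(\nu,c)=\sup_{\phi\in\mathcal L}(\nu-N_c)\phi\in[0,1].$$
This quantity is 1-Lipschitz in $c$, and it vanishes exactly when $\nu\le N_c$. We learn a measure $\hat\nu$, depending on $X$, for which $\Delta(\hat\nu,f^*(X))$ is small.

Each $f\in\mathcal F$ is a bettor. At $x$, normalize the wealths $w_f$ of the active candidates to sum to 1, and consider
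$$\Gamma(\nu,(\phi_f))=\sum_{f\text{ active}}w_f\,(\nu-N_{f(x)})\phi_f,\qquad \nu\in\mathcal M,\ \phi_f\in\mathcal L.$$
Sion's theorem [22] allows infimum and supremum to be exchanged for a function that is affine and continuous in each argument, on convex sets one of which is compact. It applies here, with weak convergence on $\mathcal M$ and locally uniform convergence on the compact set $\mathcal L$. So there are $\hat\nu$ and $(\hat\phi_f)$ with
$$\sup_\phi\Gamma(\hat\nu,\phi)-\inf_\nu\Gamma(\nu,\hat\phi)<\min_fw_f/n.$$
For measurability, take the first such pair in a fixed countable list. Such a list exists: approximate $\hat\nu/\eta$ by finitely supported laws with rational atoms and weights, and approximate each $\hat\phi_f$ from above by rational piecewise linear members of $\mathcal L$.

The gap bound implies, for all $\nu\in\mathcal M$ and all active $f$,
$$\sum_{f'}w_{f'}(\hat\nu-\nu)\hat\phi_{f'}\le1/n,\qquad (\hat\nu-N_{f(x)})\hat\phi_f\ge\Delta(\hat\nu,f(x))-1/n. \tag{7}$$

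Pay $u_f=\frac12\big(\hat\nu\hat\phi_f-S\hat\phi_f(Y)-1/n\big)$ to the active bettors and 0 to the others. If none is active, take $\hat\nu=\eta\delta_0$. By (1), $\nu_x$ dominates a member of $\mathcal M$. Since $\hat\phi_f\ge0$, the first part of (7) verifies the hypothesis of Lemma 3.

Take $\tilde f$ and $\Pi$ from Lemma 2 with $c=n$. For large $n$ we have $N([-n,n]^c)\le\eta/2$, so $\mathbb P(X\notin\Pi)\le2d/(\eta k)$. For $x\in\Pi$, combine $\nu_x\le N_{f^*(x)}$, the bound $|\tilde f(x)-f^*(x)|\le1/n$, and the second part of (7). This gives
$$2\,\mathbb E[u_{\tilde f}\mid X=x,\text{past}]\ge\Delta(\hat\nu,f^*(x))-4/n.$$
At a fresh $X$, compute $\hat\nu$ from the wealths of a uniformly chosen round. Lemma 3 yields
$$\mathbb E\,\Delta(\hat\nu,f^*(X))\le8\lambda+6/n+2d/(\eta k)\to0. \tag{8}$$

Fix $0<a<\alpha$ and $0<\kappa<\alpha-a$, and take $\delta$ and $\mu_\nu$ from Lemma 6. Draw the center from $\mu_{\hat\nu}$. Given the training data, its miscoverage at radius $R_N(a)+2\kappa$ is at most
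$$a+\kappa+\mathbb P\big(\Delta(\hat\nu,f^*(X))>\delta\mid\text{training data}\big).$$
By (8), Markov's inequality and Lemma 1, that radius is attainable. Let $\kappa\downarrow0$ and then $a\uparrow\alpha$. Finally, $R_N$ is finite by Lemma 6 and is monotone, so it has at most countably many jumps. ∎

### Step four: lower bounds

We use Lemma 4 with $\omega=1$ and $Y(1-t)=0$. In each type, $\theta$ denotes the value of $f^*$.

**(a)** Let $\pi$ be confoundable, with common part $\nu$. Draw $\theta\sim\pi$, and let $Y\sim N_\theta$ and $\mathbb P(S=1\mid Y)=(d\nu/dN_\theta)(Y)$. Every type has observable measure $\nu$, and $\bar Q=N*\pi$. Hence $R^*\ge r_\alpha(N*\pi)$.

**(b)** The density $p(|y|+b)$ has mass $\eta$ and lies below both $p(y-b)$ and $p(y+b)$. So the uniform law $\pi$ on $\{-b,b\}$ is confoundable. The density $\bar p$ of $N*\pi$ is even and is nonincreasing on $[b,\infty)$.

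Take $b\le R<q$ and an interval $[z-R,z+R]$. By symmetry, assume $z\ge0$.

- If $z\le R-b$, its mass is $1-H(R,b)+\int_0^z\{\bar p(R+u)-\bar p(R-u)\}\,du<1-\alpha$.
- If $z>R-b$, it misses $(-\infty,-b]$, which has mass at least $1/4>\alpha$.

Thus $r_\alpha(N*\pi)\ge q$, and the lower bound in (a) applies.

**(c)** Let $\theta=\pm\rho$ with equal probability, $S\sim\mathrm{Bernoulli}(\eta)$ and $Y=2\theta(1-S)$. Then $|Y-\theta|=\rho$, and every observed outcome is 0. The law $\bar Q$ has atoms of mass $(1-\eta)/2>\alpha$ at $\pm2\rho$, so $R^*\ge2\rho$.

If $\beta\ge\eta/2$, take instead $\theta=\pm M$. When $S=0$, let $Y=\theta$. When $S=1$, let $Y=\pm M$ with an independent fair sign. The band misses with probability at most $\eta/2$, and $\bar Q$ is uniform on $\{-M,M\}$. So $R^*\ge M$ for every $M$. ∎

## Appendix B: Proof of Theorem 2

### Step one: the lottery exists

Fix $x$ and normalize all wealths to sum to 1. Let $\mathcal Z$ consist of 0 and the left endpoints of the nonempty windows $W_f=W_f(x)$.

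Fix a law of $(S,Y)$ with $e=\mathbb P(S=1)\ge\eta$, and let $Q$ be the law of $Y$ given $S=1$. Put
$$D(y)=\sum_fw_f\mathbf 1\{y\in W_f\},\qquad A=\sum_fw_fQ(W_f)=\int D\,dQ.$$
We claim that some $z\in\mathcal Z$ satisfies
$$e\,Q([z-2\rho',z+2\rho'])+(1-e)D(z)\ge A. \tag{9}$$

This is trivial if $A=0$. Otherwise, draw $(f,y)$ from $w\otimes Q$ conditioned on $y\in W_f$. By Cauchy–Schwarz,
$$\mathbb E\,Q(W_f)=\frac1A\sum_fw_fQ(W_f)^2\ge A,\qquad \mathbb E\,D(y)=\frac1A\int D^2\,dQ\ge A.$$
So some pair with $y\in W_f$ has $eQ(W_f)+(1-e)D(y)\ge A$.

Let $z$ be the largest left endpoint among the windows containing $y$. Then $z$ lies in all of these windows. Hence $D(z)\ge D(y)$ and $W_f\subset[z-2\rho',z+2\rho']$, which proves (9).

At this $z$,
$$\sum_fw_f\mathbb Eu_f\le\eta(1-A)-e(1-A)\le0.$$
The admissible laws of $(S,Y)$ form a convex set, so Lemma 5 gives one distribution on $\mathcal Z$ that works for all of them. It suffices to check the laws with $e\in\{\eta,1\}$ and $Q$ a point mass, and these give finitely many distinct linear constraints. The minimum-norm solution is a measurable choice.

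### Step two: upper bound

Take $\tilde f$ and $\Pi$ from Lemma 2 with $c=\rho$, and write $W=W_{\tilde f}(X)$. Condition on the training data and $\tilde f$, and put
$$\zeta=\mathbb P(S=1,\ |\varepsilon|\le\rho,\ X\notin\Pi).$$

If $g(X)\in W$ and $|\varepsilon|\le\rho$, then $X\in\Pi$ and $Y\in W$, so $|Y-g(X)|\le2\rho'$. On the event of Lemma 3, therefore,
$$\begin{aligned}
\mathbb P(|Y-g(X)|>2\rho')
&\le\mathbb P(S=1,|Y-g(X)|>2\rho')+\mathbb P(S=0,g(X)\notin W)+\mathbb P(S=0,|\varepsilon|>\rho)\\
&\le\eta^{-1}\{\mathbb P(S=1,Y\notin W)+4\lambda\}+\mathbb P(S=0,|\varepsilon|>\rho)\\
&\le\eta^{-1}(\beta+\zeta+4\lambda).
\end{aligned}$$
The last line uses $\mathbb P(S=1,Y\notin W)\le\mathbb P(S=1,|\varepsilon|>\rho)+\zeta$.

Since $\mathbb E\zeta\le d/k$ and the event of Lemma 3 fails with probability at most $2/n$, we obtain $\mathbb EZ\le5\lambda/\eta$. Lemma 1 gives $R^*\le2\rho$ when $\beta<\eta\alpha$.

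### Step three: lower bounds

A2 implies A3, so $R^*\ge2\rho$.

If $\beta>\eta\alpha$, use Lemma 4 with $\omega=\min(1,\beta/\eta)>\alpha$ and $Y(1-t)=0$. Let $\theta$ be uniform on $[-M,M]$ and let $S\sim\mathrm{Bernoulli}(\eta)$. When $S=0$, let $Y=\theta$. When $S=1$, let $Y$ be an independent uniform draw from $[-M,M]$.

The band misses with overall probability at most $\omega\eta\le\beta$, and $\bar Q$ is uniform on $[-M,M]$. An attainable $R$ would satisfy $\omega(1-R/M)\le\alpha$ for every $M$, which is impossible. ∎

## Appendix C: Proof of Theorem 3

**Validity.** The error of $z_1(X)-z_0(X)$ is at most
$$|Y(T)-z_T(X)|+|Y(1-T)-z_{1-T}(X)|.$$
By a union bound, all three calibrated bounds hold with probability at least $1-2\alpha/3-2\alpha/6=1-\alpha$. On that event the interval covers the ITE.

**Upper bound.** Fix an arm, and repeat Step one of Appendix A with $c=\rho$, $\gamma=\tau-\beta$ and the new $\xi$. Wealth is still conserved, and $\mathbb P(S=1,|\varepsilon|\le\rho\mid X)\ge\eta-\beta\ge\gamma$.

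When the ceiling of $h^+$ stakes, the conditional mean of $\xi$ is at least $\eta-\beta-\tau\ge\gamma$. When the floor of $h^-$ stakes, the conditional mean of $-\xi$ is at least $\tau-\beta=\gamma$. Thus (3) holds for $g_t^-$, and by symmetry for $g_t^+$.

The ceiling of $-\infty$ always receives at least $S\,\mathbf 1\{Y<z\}-\tau$. Indeed, its stake is 1 if $z$ is finite, and its payoff is $-s\tau$ otherwise. Lemma 3 gives, with probability at least $1-2/n$,
$$\mathbb P(T=t,\ Y(t)<g_t^-(X)\mid\text{training data})\le\tau+4\lambda.$$
The same bound holds for $Y(t)>g_t^+(X)$.

Suppose both $g_t^\pm(X)$ lie within $\rho+3/n$ of $f_t^*(X)$. Then so does $z_t(X)$, and every point between $g_t^-(X)$ and $g_t^+(X)$ lies within $\rho+3/n$ of $z_t(X)$. Given the training data, and up to terms of uniformly vanishing expectation, it follows that:

- the observational score exceeds $\rho+3/n$ with probability at most $4\tau<2\alpha/3$;
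- each trial score exceeds $2\rho+3/n$ with probability at most $\beta<\alpha/6$.

Applying Lemma 1 to each calibration bounds the radius by $3\rho+6/n$ with probability tending to 1.

**Lower bound.** Use Lemma 4 with $\omega=1$. Let $T$ be a fair coin. In arm 1, let $f_1^*=0$ and let $Y(1)=\pm\rho$ with an independent fair sign. In arm 0, let $\theta=\pm\rho$ with equal probability and $Y(0)=2\theta T$.

Both bands always cover, and the law of $(T,Y(T))$ does not depend on $\theta$. Under $\bar Q$, the ITE equals each of $\pm3\rho$ with probability $1/8>\alpha$. Hence $R^*\ge3\rho$. ∎

## Appendix D: Auxiliary Lemmas

**Proof of Lemma 1.** By Markov's inequality, $Z\le(\alpha-a)/4$ except with probability $4\mathbb EZ/(\alpha-a)$. If $\hat q>R$, more than $\alpha m-1$ scores exceed $R$. When $Z\le(\alpha-a)/4$, this requires their proportion to exceed its conditional mean by $(\alpha-a)/2$. Apply Hoeffding's inequality. ∎

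**Proof of Lemma 2.** Call a unit *good* if $S=1$ and $|\varepsilon|\le c$. Among the good units of $\mathcal D_1$, choose a basis $J$ of the span of their features that has maximal volume. Break ties by the smallest sum of independent uniform labels attached to the units.

Let $v_j\in\Lambda$ be nearest to $-\varepsilon_j$. The resulting $\tilde f$ satisfies $|\tilde f-f^*|\le d/n^2\le1/n$ on $\Pi$.

Now add the fresh unit and choose $J'$ by the same rule. By exchangeability, the fresh unit belongs to $J'$ with probability at most $d/(k+1)$. Otherwise $J'=J$. In that case, if the fresh unit is good, Cramer's rule and maximality show that its coordinates in this basis lie in $[-1,1]$. Hence $X\in\Pi$. ∎

**Proof of Lemma 3.** Condition on $\mathcal D_1$. The number $K$ of bettors satisfies $Kn\le n^{10d}=\exp(\lambda^2k)$. Total wealth is a nonnegative supermartingale, so it ends at most $Kn$ with probability at least $1-1/n$.

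Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, on this event $\sum_iu_{ij}\le2\lambda k$ for all $j$. By the Azuma–Hoeffding inequality,
$$\mathbb P\Big(\sum_i(\bar u_{ij}-u_{ij})>2\lambda k\Big)\le\exp(-2\lambda^2k)\le\frac1{Kn}.$$
A union bound finishes the proof. ∎

For the next lemma, a *type* is a law of $(T,Y(0),Y(1))$. Consider a prior on types that all give $(T,Y(T))$ the same law. Let $\bar Q$ be the law of the prediction target averaged over this prior.

Build a random $P$ by assigning independent types to the $d$ standard basis vectors. With probability $\omega$, let $X$ be a uniform basis vector and let the unit follow its type. Otherwise let $X=0$ and $Y(0)=Y(1)=0$, with $T$ a fair coin. Any assignment of values to the basis vectors extends to a linear $f^*$.

**Lemma 4.** *If every such $P$ belongs to the model and $R$ is attainable, then*
$$\omega\big(1-\max_z\bar Q([z-R,z+R])\big)\le\alpha.$$
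*In particular, $R^*\ge r_\alpha(\bar Q)$ when $\omega=1$.*

*Proof.* The maximum exists by tightness and upper semicontinuity. The observational data are independent of the types. Condition on all data, the procedure's randomness and the test features. If the test features are a basis vector absent from the trial, its type still has the prior law, so the target has law $\bar Q$.

At most $2m$ basis vectors appear in the trial. Averaging the coverage guarantee over the prior gives
$$1-\alpha\le1-\omega+\omega\max_z\bar Q([z-R,z+R])+\frac{2m}d+\sup_P\mathbb P(|C(X)|>2R).$$
The last two terms tend to 0. ∎

**Lemma 5.** *Let $\mathcal Z$ be finite and let $V\subset\mathbb R^{\mathcal Z}$ be convex. If every $v\in V$ has a nonpositive coordinate, then some probability vector $\mu$ satisfies $\mu\cdot v\le0$ on $V$.*

*Proof.* Separate $V$ from the open positive orthant and normalize the separating vector. ∎

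**Lemma 6.** *Let $0<a<a+\kappa<1$. Then $R=R_N(a)$ is finite, and there is $\delta>0$ with the following property. For every $\nu\in\mathcal M$, some law $\mu_\nu$ satisfies*
$$\int N_c([z-R-2\kappa,z+R+2\kappa])\,d\mu_\nu(z)\ge1-a-\kappa\quad\text{whenever }\Delta(\nu,c)\le\delta.$$

*Proof.* Choose $M$ with $N([-M,M]^c)\le\eta/8$, and suppose $\Delta(\nu,c)\le\eta/8$. Testing against $\min\{1,\operatorname{dist}(y,[c-M,c+M])\}$ shows that $\nu$ has mass at least $3\eta/4$ within $M+1$ of $c$. For a given $\nu$, all such $c$ therefore lie within $2M+2$ of one another. In particular, $R<\infty$.

We claim that for some $\delta\le\eta/8$, every $\nu\in\mathcal M$ and every finitely supported $\pi$ on $\{c:\Delta(\nu,c)\le\delta\}$ satisfy
$$r_{a+\kappa}(N*\pi)\le R+\kappa. \tag{10}$$

Suppose not. Take counterexamples $(\nu_l,\pi_l)$ with $\delta_l\to0$, translated so that $0\in\operatorname{supp}\pi_l$. The $\pi_l$ are supported in a common compact interval. The $\nu_l$ are tight, by the same test functions with $c=0$ and larger $M$. Pass to weak limits $\nu\in\mathcal M$ and $\pi$.

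Each $c\in\operatorname{supp}\pi$ is a limit of points $c_l\in\operatorname{supp}\pi_l$. Hence $\nu\phi\le N_c\phi$ for all $\phi\in\mathcal L$, that is, $\nu\le N_c$. Moving the mass of $\pi$ to a finite $\kappa/2$-net inside its support therefore gives a confoundable measure. It follows that $r_a(N*\pi)\le R+\kappa/2$.

So some open interval of radius $R+\kappa$ has $(N*\pi)$-mass at least $1-a$. By the portmanteau theorem, its $(N*\pi_l)$-mass eventually exceeds $1-a-\kappa$. This contradiction proves (10).

Now fix $\nu$. If no $c$ has $\Delta(\nu,c)\le\delta$, any $\mu_\nu$ works. Otherwise the mixtures in (10) form a tight family, so the centers of the intervals witnessing (10) lie in a bounded set. Rounding these centers to $\kappa\mathbb Z$ gives a finite set $\mathcal Z$. Apply Lemma 5 to the convex set of vectors
$$\big(1-a-\kappa-(N*\pi)([z-R-2\kappa,z+R+2\kappa])\big)_{z\in\mathcal Z},$$
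and then take $\pi$ to be the point mass at $c$. ∎
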